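# Limits of predictor ranking by the de-sparsified Lasso in high-dimensional regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the order of the minimum non-zero effect at which a de-sparsified Lasso can rank all relevant predictors ahead of all irrelevant ones. The design is Gaussian with an unknown, well-conditioned covariance matrix. The coefficient vector and the rows of the precision matrix have sparsities $s_0,s_{\max}=o(n/\ln p)$, and $\rho$ bounds the absolute row sums of the inverses of small principal submatrices of the covariance matrix. When $p\ge n^{4+\delta}$, the order is
$$\sigma\sqrt{\ln p/n}\,\Big[1+\min\big\{\rho,\ \min(s_0,s_{\max})\sqrt{\ln p/n}\big\}\Big].$$
The lower bound holds for every deterministic Lasso penalty and for every correction matrix and standardization computed from the design, with or without a degrees-of-freedom adjustment. Thus, if $\rho$ may grow, no such modification removes the term $\min(s_0,s_{\max})\ln p/n$ from the sufficient condition of Jeng and Chen, although other methods do not need it. Whenever the bracket diverges and $p\ge n$, we also give an example in which the Lasso with their tuning selects exactly the relevant predictors and de-sparsifying it spoils the ranking.

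## 1. Introduction

When predictors outnumber observations, a regression analysis often ends with a ranked list of candidates for further study. Consider the sparse linear model
$$y=x^\top\beta+\varepsilon,$$
with $p$ predictors, $s_0$ non-zero coefficients, noise variance $\sigma^2$ and $n$ observations. We call a ranking *perfect* if every predictor with $\beta_j\neq0$ strictly precedes every predictor with $\beta_j=0$. Our question is how large the minimum non-zero effect $\beta_{\min}$ must be for a bias-corrected Lasso to rank perfectly.

The de-sparsified Lasso (DLasso) adds a linear function of the residual to the Lasso estimator [8, 19, 24]. Jeng and Chen [10] proposed ranking by its standardized coordinates. Write $\ell=\sqrt{\ln p/n}$. Using a bound of Javanmard and Montanari [9], they showed that the ranking is asymptotically perfect when
$$\beta_{\min}\ge C\sigma\ell\,\{1+\rho\sqrt{s_0}\,\ell+\min(s_0,s_{\max})\,\ell\},\tag{1}$$
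where $s_{\max}$ and $\rho$ are defined in Section 2.2. For well-conditioned designs, effects of order $\sigma\ell$ already suffice for exhaustive search [21] and for multi-stage convex relaxation [25]. Condition (1) has that order only if $\min(s_0,s_{\max})=O(\sqrt{n/\ln p})$. One may therefore hope to improve (1) by a better analysis, a better penalty or a better correction matrix.

Existing lower bounds do not decide this question. The closest are those of Cai and Guo [5] and of Javanmard and Montanari [9, Proposition 4.2]; see also [14]. They show that estimating one coefficient incurs an error of order $\sigma\ell\min\{\rho,s_0\ell,s_{\max}\ell\}$, with $\rho$ there bounding the row sums of the precision matrix. Their constructions hide many coefficients below the detection level. Once $\beta_{\min}\gg\sigma\ell$, the support can be recovered, and no such bound can hold for all procedures.

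Other results concern particular methods. Bellec and Zhang [3] exhibit a bias of the DLasso under strong effects and remove it by a degrees-of-freedom adjustment. The Lasso path is studied in [11, 16]. Lower bounds for the Lasso with arbitrary preconditioning or tuning are proved in [12, 13] using ill-conditioned designs. A quadratic sample-size barrier for sup-norm recovery is proved in [7] for a model in which the instance is chosen after the design is seen.

In this paper, we prove a lower bound for a class of scores that contains every design-based de-sparsification of the Lasso at a deterministic penalty. For $p\ge n^{4+\delta}$, all of them need
$$\beta_{\min}\ge c\sigma\ell\,\big[1+\min\{\rho,s_0\ell,s_{\max}\ell\}\big],$$
and this order is attained within the class. The hard designs have condition number tending to one. The proof constructs an irrelevant predictor whose Lasso coefficient and residual are exactly those of a relevant predictor in another model. A symmetrization argument then shows that no correction computed from the design separates the two models.

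Section 2 states the lower and upper bounds. Section 3 gives two examples, and Section 4 discusses the scope of the results. Proofs are in the appendix.

## 2. Theory and Method

### 2.1. Notations

Limits are taken as $n\to\infty$, and "with high probability" means with probability tending to one. The positive constants $c$ and $C$ may change from line to line. For a vector, $\|v\|_0$ is the number of non-zero entries. For a matrix, $\|A\|_{1,\infty}$ is the largest absolute row sum, $A_{T,T}$ is a principal submatrix, and $A_{-j}$ is $A$ without its $j$th column.

### 2.2. Regression model and one-step scores

We observe $y=X\beta+\varepsilon$. The rows of $X=[x_1,\dots,x_p]$ are i.i.d. $\mathcal N_p(0,\Sigma)$, and $\varepsilon\sim\mathcal N_n(0,\sigma^2I)$ is independent of $X$. The noise level $\sigma>0$ is known. Put $\Theta=\Sigma^{-1}$ and fix constants $0<C_{\min}<1<C_{\max}$. Let $\mathcal P(\mu)$ be the set of pairs $(\beta,\Sigma)$ satisfying the following conditions.

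**A1)** $\max_j\Sigma_{jj}\le1$, and the eigenvalues of $\Sigma$ lie in $[C_{\min},C_{\max}]$.

**A2)** $\|(\Sigma_{T,T})^{-1}\|_{1,\infty}\le\rho$ whenever $|T|\le C_0s_0$, where $C_0=32C_{\max}/C_{\min}+1$.

**A3)** $1\le\|\beta\|_0\le s_0$, each row of $\Theta$ has at most $s_{\max}$ non-zero off-diagonal entries, and $\beta_{\min}\ge\mu$.

The design conditions are those of [10], except that $\rho\ge1$ may depend on $n$. Throughout, we assume
$$p\ge n,\qquad \max(s_0,s_{\max})\,\ell^2\to0,$$
and we write
$$\omega=\min\{\rho,\ s_0\ell,\ s_{\max}\ell\}.$$

For $\lambda>0$, let
$$\hat\beta=\arg\min_b\{\|y-Xb\|_2^2/n+2\lambda\|b\|_1\},\qquad r=y-X\hat\beta,\qquad \hat s=\|\hat\beta\|_0 .$$
With $\hat\Sigma=X^\top X/n$ and a matrix $\hat\Theta$ computed from $X$, the DLasso and its standardization are
$$\hat b=\hat\beta+\hat\Theta X^\top r/n,\qquad z_j=\sqrt n\,\hat b_j\big/\big\{\sigma(\hat\Theta\hat\Sigma\hat\Theta^\top)_{jj}^{1/2}\big\}.\tag{2}$$

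**Definition.** A *one-step score of dimension $D$* has the form
$$z_j=c_j(X)^\top\psi(\hat\beta_j,r,\hat s),\qquad j=1,\dots,p.$$
Here the penalty $\lambda>0$ is deterministic, and $\psi$ and $c_1,\dots,c_p$ are arbitrary measurable maps into $\mathbb R^D$. All of them may depend on $n,p,\sigma$ and the parameters of $\mathcal P(\mu)$. Predictors are ranked by decreasing $|z_j|$.

Taking $\psi=(\hat\beta_j,r)$ and $D=n+1$ gives (2) with any matrix $\hat\Theta(X)$, any design-based standardization and any penalty. No limit is placed on the cost of computing the matrix. The choice $\hat\Theta=0$, without standardization, gives the Lasso itself. Replacing $r$ by $r/\max(n-\hat s,1)$ gives the degrees-of-freedom adjustment studied in [3]. Polynomials of a fixed degree $q$ in $(\hat\beta_j,r)$, with coefficients computed from $X$, have $D=O(n^q)$.

### 2.3. A lower bound on ranking efficiency

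Our main result applies to several scores at once. It therefore also covers a choice among them made after seeing the response.

**Theorem 1.** *Fix $\delta>0$. Assume $D\ge n$, $p\ge(nD)^{2+\delta}$ and $\omega\ge4$. Consider any $J$ one-step scores of dimension $D$, possibly with different penalties, where $J\le\sqrt\omega$ and $J=p^{o(1)}$. Then there is $(\beta,\Sigma)\in\mathcal P(c\sigma\ell\omega)$ for which*
$$\Pr(\text{at least one of the }J\text{ rankings is perfect})\le CJ/\omega+o(1).$$
*The constants $c$ and $C$ depend only on $\delta$, and all eigenvalues of $\Sigma$ tend to one.*

The probability tends to zero when $\omega\to\infty$. In that case, cross-validating the penalty or the correction matrix over $J$ candidates does not help. Neither does a polynomial correction of any fixed degree, once $p$ exceeds a corresponding power of $n$.

### 2.4. Attainment of the lower bound

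Take $\lambda=8\sigma\ell$. Following [6], let the $j$th row of $\tilde\Theta$ minimize $\|v\|_1$ subject to $\|\hat\Sigma v-e_j\|_\infty\le C_1\ell$. Here $C_1$ is a large constant, and the row is zero if the constraint is infeasible. Define
$$\hat b^{(1)}=\hat\beta,\qquad \hat b^{(2)}=\hat\beta+\frac{\tilde\Theta X^\top r}{n},\qquad \hat b^{(3)}=\hat\beta+\frac{\tilde\Theta X^\top r}{\max(n-\hat s,1)}.$$
Each is a one-step score of dimension $n+1$.

**Theorem 2.** *With high probability, uniformly over $\mathcal P(0)$,*
$$\|\hat b^{(1)}-\beta\|_\infty\le C\sigma\ell\rho,\qquad \|\hat b^{(2)}-\beta\|_\infty\le C\sigma\ell(1+s_0\ell),\qquad \|\hat b^{(3)}-\beta\|_\infty\le C\sigma\ell(1+s_{\max}\ell).$$

These rates are essentially known. The second is the usual DLasso bound [8, 19], and the first and third are close to results in [3]. We include a short proof because ranking requires all coordinates to be controlled simultaneously under A1)–A3).

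**Corollary 1.** *Assume $p\ge n^{4+\delta}$ for a fixed $\delta>0$. Let $\mu^*$ be the infimum of those $\mu$ for which some one-step score of dimension $n+1$ ranks perfectly with probability at least $1/2$ throughout $\mathcal P(\mu)$. Then, for large $n$,*
$$c\sigma\ell(1+\omega)\le\mu^*\le C\sigma\ell(1+\omega).$$

In this range of $p$, the corollary shows how far (1) can be improved. Its middle term can be dropped, and its last term can be capped at $\rho$. Beyond that, only the constant can change.

## 3. Examples

**Example 1: Polynomial sparsity.** Let $p=n^5$ and $s_0=s_{\max}=\lfloor n^\gamma\rfloor$ with $1/2<\gamma<1$, and let $\rho=s_0\ell$. Both $\mu^*$ and the right side of (1) have order $\sigma n^{\gamma-1}\ln n$. So the guarantee in [10] is the best possible among one-step scores of dimension $n+1$. It exceeds the order $\sigma\ell$ attained by other methods by a factor of order $n^{\gamma-1/2}\sqrt{\ln n}$.

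**Example 2: De-sparsifying can spoil a perfect ranking.** Consider the procedure of [10]. It uses $\lambda=8\sigma\ell$ and the Lasso fit $\hat\gamma_j$ of $x_j$ on $X_{-j}$ with penalty $\lambda'=\tilde\kappa\ell$. Put
$$\hat\tau_j^2=\|x_j-X_{-j}\hat\gamma_j\|_2^2/n+2\lambda'\|\hat\gamma_j\|_1.$$
The $j$th row of $\hat\Theta$ has $\hat\tau_j^{-2}$ in position $j$ and $-\hat\tau_j^{-2}\hat\gamma_j$ elsewhere. For this procedure the lower bound needs only $p\ge n$, and the correction itself can cause the failure.

**Theorem 3.** *Fix $\tilde\kappa\ge4$ and assume $\omega\to\infty$. There is $(\beta,\Sigma)\in\mathcal P(\sigma\ell\omega/10)$ such that, with high probability, $\operatorname{sgn}(\hat\beta)=\operatorname{sgn}(\beta)$ and the ranking by (2) is not perfect.*

## 4. Discussion

Theorem 1 concerns a class of methods. A one-step score fixes its correction before seeing the response, so it cannot use the response to locate weak correlations between predictors. Refitting on the selected set can do so, and lies outside the class. Sample splitting, and penalties chosen from a continuum using $y$, are not covered either.

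If $\rho$ is bounded, as in [10], then $\mu^*$ has order $\sigma\ell$, and the Lasso magnitudes already attain it. A loss in order occurs exactly when $\omega\to\infty$. Our results concern perfect ranking. They do not imply a failure of false discovery proportion control, which can tolerate a few misplaced predictors.

The condition $p\ge n^{4+\delta}$ comes from hiding about $n$ copies of the construction in one design. We do not know the threshold for the best correction matrix when $p$ is smaller.

## Appendix

All inequalities are for large $n$. We use the following published facts.

**(F1)** A vector $b$ is a Lasso solution if and only if $X^\top(y-Xb)\in n\lambda\,\partial\|b\|_1$. We call this the KKT condition. The residual is the projection of $y$ onto $\{v:\|X^\top v\|_\infty\le n\lambda\}$. If $X$ has a density, then almost surely the solution is unique for all $y$ and has at most $n$ non-zero entries, and $y\mapsto r$ has divergence $n-\hat s$ almost everywhere [17, 18].

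**(F2)** Under A1), with probability at least $1-Ce^{-cn}$, every $v$ satisfies $\|Xv\|_2/\sqrt n\ge\|\Sigma^{1/2}v\|_2/4-9\ell\|v\|_1$ [15].

**(F3)** Let $\lambda=8\sigma\ell$ and $\Delta=\hat\beta-\beta$. With high probability, uniformly over $\mathcal P(0)$,
$$\|\Delta\|_2+\|X\Delta\|_2/\sqrt n\le C\sigma\sqrt{s_0}\,\ell,\qquad\|\Delta\|_1\le C\sigma s_0\ell,\qquad \hat s\le(C_0-1)s_0.$$
See [4] and [9, Lemma 3.5].

**(F4)** If $f:\mathbb R^n\to\mathbb R^n$ is 1-Lipschitz, then $\mathrm E\{\varepsilon^\top f(\varepsilon)-\sigma^2\operatorname{div}f(\varepsilon)\}^2\le\sigma^2\mathrm E\|f(\varepsilon)\|_2^2+n\sigma^4$ [2].

### Extra lemmas

The first lemma shows that lowering the penalty does not remove shrinkage. Related lower bounds for the prediction error appear in [1]. Part (i) uses the quotient property of Gaussian matrices, as in [23].

**Lemma 1.** *Let $p\ge n^4$, and let $Z=[\zeta_1,\dots,\zeta_p]$ have i.i.d. standard normal entries, independent of $\varepsilon$. Let $\|\theta\|_0\le2s_0$, and let $\hat\theta$ be the Lasso for $(Z,Z\theta+\varepsilon)$ with any penalty $\lambda>0$. Put $g=\theta-\hat\theta$ and $\bar\lambda=\max(\lambda,\sigma\ell)$. Then*

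*(i) $\Pr(\|g\|_2>200\bar\lambda/\ell)\le Ce^{-cn}$;*

*(ii) $\Pr(\hat\theta_l>0,\ g_l<\bar\lambda/20)\le p^{-0.32}+Ce^{-cn}$ for every $l$.*

*Proof.* Fix $l$. With probability at least $1-Ce^{-cn}$,
$$\|Z_{-l}^\top v\|_\infty\ge\sqrt{\ln p}\,\|v\|_2\quad\text{for all }v\in\mathbb R^n.\tag{3}$$
Indeed, a fixed unit vector has $\|Z_{-l}^\top v\|_\infty<1.1\sqrt{\ln p}$ with probability at most $\exp(-p^{1/3})$. Take a union bound over a $(1/n)$-net of size at most $(3n)^n$, and extend to the sphere using $\max_j\|\zeta_j\|_2\le2\sqrt n$.

(i) Suppose that (3) and (F2) hold and that $\|\varepsilon\|_2\le2\sigma\sqrt n$. By (3), the image under $Z$ of the unit $\ell_1$ ball contains the Euclidean ball of radius $\sqrt{\ln p}$. So $\varepsilon=Zu$ for some $u$ with $\|u\|_1\le2\sigma/\ell$. Comparing the objective at $\hat\theta$ and at $\theta+u$ gives
$$\frac{\|\varepsilon+Zg\|_2^2}{2n\lambda}+\sum_{j:\theta_j=0}|g_j|\le E:=\sqrt{2s_0}\,\|g\|_2+2\sigma/\ell.$$
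Hence $\|g\|_1\le2E$, and (F2) yields
$$\|g\|_2/4\le2\sigma+\sqrt{2\lambda E}+18\ell E\le2\sigma+\lambda/\ell+19\ell E.$$
Since $\ell E=o(1)\|g\|_2+2\sigma$, part (i) follows.

(ii) Let $r(t)$ be the Lasso residual for the design $Z_{-l}$ and the response $Z_{-l}\theta_{-l}+\varepsilon+t\zeta_l$. Put $\phi(t)=\zeta_l^\top r(t)$. By (F1), $\phi$ is non-decreasing and $\|\zeta_l\|_2^2$-Lipschitz. Under (3), $\|r(t)\|_2\le n\lambda/\sqrt{\ln p}$. If $\hat\theta_l>0$, the KKT condition gives $\phi(g_l)=n\lambda$. It therefore suffices to show that $\phi(t_0)<n\lambda$ for $t_0=\bar\lambda/20$.

Suppose first that $\lambda\ge\sigma\ell$. Since $r(0)$ is independent of $\zeta_l$, we have $\phi(0)\le0.8\sqrt{\ln p}\,\|r(0)\|_2$ except with probability $p^{-0.32}$. If also $\|\zeta_l\|_2^2\le2n$, then $\phi(t_0)\le0.9n\lambda$.

Suppose next that $\lambda<\sigma\ell$. Put $\eta=\varepsilon+t_0\zeta_l$ and write
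$$\zeta_l=\frac{t_0\eta}{\sigma^2+t_0^2}+\zeta'.$$
The vector $\zeta'$ is independent of $(\eta,Z_{-l})$, hence of $r(t_0)$, and has i.i.d. centered normal entries of variance at most one. The first term has norm at most $2t_0\sqrt n/\sigma=0.1\sqrt{\ln p}$, except with probability $e^{-cn}$. So, outside a further event of probability $p^{-0.32}$,
$$\phi(t_0)\le0.9\sqrt{\ln p}\,\|r(t_0)\|_2\le0.9n\lambda.\qquad\square$$

**Lemma 2.** *Let $\nu,\nu_1,\dots,\nu_q$ be laws with $\chi^2(\nu_i,\nu)\le K$, and let $P>q$. Independently draw one point from each $\nu_i$ and $P-q$ points from $\nu$, and order them uniformly at random. The result is within total variation distance $(q/2)\sqrt{K/(P-q)}$ of $\nu^{\otimes P}$.*

*Proof.* Replace the $\nu_i$ by $\nu$ one at a time. At each step, reveal the positions and values of the other points not yet replaced. The likelihood ratio is then an average of at least $P-q$ independent variables with mean one and variance at most $K$. By the Cauchy–Schwarz inequality, the step costs at most $\frac12\sqrt{K/(P-q)}$. $\square$

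The next lemma is a simultaneous form of the degrees-of-freedom expansion in [3].

**Lemma 3.** *Let $\lambda=8\sigma\ell$. With high probability, uniformly over $\mathcal P(0)$,*
$$\|\Delta+\Theta X^\top r/(n-\hat s)\|_\infty\le C\sigma\ell,\qquad\|\Sigma\Delta\|_\infty\le C\sigma\ell.$$

*Proof.* Let $a$ be one of the $2p$ vectors $e_j/\Theta_{jj}^{1/2}$ and $\Sigma e_j/\Sigma_{jj}^{1/2}$, so that $a^\top\Theta a=1$. Then $\zeta=X\Theta a$ is standard normal and independent of $W=X-\zeta a^\top$.

For $|t|\le\sigma$ and $\eta\in\mathbb R^n$, put $R(t,\eta)=\eta-Wu$, where $u$ minimizes
$$\|\eta-Wu\|_2^2/(2n)+\lambda\|\beta+u-t\Theta a\|_1\quad\text{subject to }a^\top u=0.$$
For such $u$ we have $X(u-t\Theta a)=Wu-t\zeta$. Hence $r=R(\hat t,\varepsilon+\hat t\zeta)$ at $\hat t=-a^\top\Delta$, and $|\hat t|=o(\sigma)$ by (F3).

The map $R$ is 1-Lipschitz in $\eta$, being the residual of a convex penalized least-squares fit. Changing $t$ to $t'$ changes the objective by at most $\lambda\|\Theta a\|_1|t-t'|$. Strong convexity in $Wu$ therefore gives
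$$\|R(t,\eta)-R(t',\eta)\|_2^2\le2n\lambda\|\Theta a\|_1|t-t'|\le Cn\lambda\sqrt p\,|t-t'|.$$

For fixed $t$, the vector $\zeta-t\varepsilon/\sigma^2$ is independent of $(W,\varepsilon+t\zeta)$ and has i.i.d. normal entries of variance at most 2. So, except with probability $2p^{-9}$,
$$|(\zeta-t\varepsilon/\sigma^2)^\top R(t,\varepsilon+t\zeta)|\le6\sqrt{\ln p}\,\|R(t,\varepsilon+t\zeta)\|_2.$$
Take a union bound over $a$ and over a grid of mesh $\sigma p^{-4}$. With high probability, $\|r\|_2+\|\varepsilon\|_2\le C\sigma\sqrt n$ and every $\zeta$ has norm at most $2\sqrt n$. The continuity bounds then let us pass from the grid to $\hat t$. For all $a$ simultaneously,
$$|a^\top\Theta X^\top r+(a^\top\Delta)\,\varepsilon^\top r/\sigma^2|\le C\sigma n\ell.\tag{4}$$

Given $X$, the map $\varepsilon\mapsto r$ is 1-Lipschitz. Its value at zero has norm at most $\|r\|_2+\|\varepsilon\|_2$, so it is at most $C\sigma\sqrt n$ for $X$ in a set of high probability. For such $X$, (F1) and (F4) give $\varepsilon^\top r/\sigma^2=n-\hat s+O_{\Pr}(\sqrt n)$. Substitute this in (4) and use $\hat s=o(n)$. The first family of vectors $a$ gives the first claim. The second family, together with $\|X^\top r\|_\infty\le n\lambda$, gives the second. $\square$

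The last lemma is a standard primal–dual calculation [22].

**Lemma 4.** *Let $Z$ be an $n\times q$ standard normal matrix with $q\to\infty$ and $q\ell^2\to0$. Let $e\sim\mathcal N_n(0,v^2I)$ be independent of $Z$. Suppose that $\kappa\ge4v\ell$ and $\min_j|\theta_j|\ge2\kappa$, and put $u=\operatorname{sgn}(\theta)$. Let $\hat\theta$ be the Lasso for $(Z,Z\theta+e)$ with penalty $\kappa$ and residual $r$. Then*
$$\|\theta-\hat\theta-\kappa u\|_2=o_{\Pr}(\kappa\sqrt q).$$
*With high probability, $\|\theta-\hat\theta\|_\infty<2\kappa$, so that $\operatorname{sgn}(\hat\theta)=u$. Given at most $p$ standard normal vectors $\zeta$ independent of $(Z,e)$, with high probability they all satisfy $|\zeta^\top r|\le n\kappa/2$.*

*Proof.* Put $F=n(Z^\top Z)^{-1}-I$, which has operator norm $O_{\Pr}(\sqrt{q/n})$. Define a candidate solution by
$$\theta-\hat\theta=\kappa u+\kappa Fu-(Z^\top Z)^{-1}Z^\top e.$$
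By rotational invariance, the component of $Fu$ orthogonal to $u$ has a uniformly distributed direction. Hence $\|Fu\|_\infty=O_{\Pr}(\sqrt{q\ln q/n})=o_{\Pr}(1)$. The last term has Euclidean norm $O_{\Pr}(v\sqrt{q/n})$, and its sup-norm is at most $1.5v\ell$ with high probability. So the candidate has signs $u$, satisfies the KKT condition, and obeys both error bounds.

Finally, with high probability, $\|r\|_2\le1.1v\sqrt n+2\kappa\sqrt{nq}$ and $|\zeta^\top r|\le1.5\sqrt{\ln p}\,\|r\|_2\le n\kappa/2$ for all the given $\zeta$. $\square$

### Proof of Theorem 1

We construct a prior on $\mathcal P(c\sigma\ell\omega)$ under which each score succeeds with probability at most $C/\omega+o(1/J)$.

Fix $c_1\in(0,1)$ with $3c_1^2<1/2-1/(2+\delta)$, and put
$$m=\lfloor\omega/(2\ell)\rfloor,\qquad k=\lceil J^2\ln^2m\rceil,\qquad\alpha_0=c_1\ell/2.$$
Since $\omega\ge4$ and $\omega\ell\to0$, we have $m\ge\max(1/\ell,\omega^2)$. It follows that
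$$k\le m\le\min(s_0,s_{\max})/2,\qquad k=p^{o(1)},\qquad \alpha_0m\ge c_1\omega/8.$$

For each of the $J$ penalties, let
$$I_\lambda=[\alpha_0m\bar\lambda/20,\ 400\alpha_0m\bar\lambda/\ell].$$
Let $f$ be the average of the log-uniform densities on these $J$ intervals. Then
$$f(t)\ge\{Jt\ln(8000m)\}^{-1}\quad\text{for }t\in I_\lambda.\tag{5}$$
Let $B$ be the largest of the $J$ numbers $1000\bar\lambda/\ell$.

Put $H=\{1,\dots,k+1\}$, and draw the following independently:

- a uniform index $h\in H$;
- a uniform $m$-subset $S$ of $\{1,\dots,p\}\setminus H$;
- a log-uniform $\alpha\in[\alpha_0,2\alpha_0]$;
- values $\theta_i$ with density $f$, for $i\in H\setminus\{h\}$.

Set $\beta_i=\theta_i$ on $H\setminus\{h\}$ and $\beta_l=B$ on $S$. All other coefficients, including $\beta_h$, are zero. Let $Z=[\zeta_1,\dots,\zeta_p]$ be a standard normal matrix, and obtain $X$ by *tilting* the columns in $S$:
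$$x_l=\frac{\zeta_l+\alpha\zeta_h}{1+\alpha}\quad(l\in S),\qquad x_j=\zeta_j\quad(j\notin S).\tag{6}$$

We check that the prior is supported on the class. We have $\Sigma_{jj}\le1$. The linear map (6) differs from the identity by at most $\alpha+\alpha\sqrt m=o(1)$ in operator norm, so all eigenvalues of $\Sigma$ tend to one. The entries of $\Theta$ that differ from the identity are
$$\Theta_{hh}=1+m\alpha^2,\qquad\Theta_{hl}=\Theta_{lh}=-\alpha(1+\alpha),\qquad\Theta_{ll}=(1+\alpha)^2\qquad(l\in S).$$
If $h\in T$, then $(\Sigma_{T,T})^{-1}$ has the same form with $S\cap T$ in place of $S$. If $h\notin T$, its only non-trivial block is $(1+\alpha)^2(I+\alpha^2\mathbf 1\mathbf 1^\top)^{-1}$. In both cases the absolute row sums are at most $2+m\alpha\le\omega\le\rho$. Finally, $m\le s_{\max}$, $\|\beta\|_0=m+k\le s_0$ and $\beta_{\min}\ge c_1\sigma\ell\omega/160$.

Now fix one score, with penalty $\lambda$. Steps 1 and 2 are conditional on $h$.

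**Step 1: an exact formula for the Lasso.** Let $\theta$ equal $\beta$, except that $\theta_h=B$. Call the Lasso $\hat\theta$ for $(Z,Z\theta+\varepsilon)$ the *reference fit*. Put
$$g=\theta-\hat\theta,\qquad r^\circ=\varepsilon+Zg,\qquad G=\sum_{l\in S}g_l,$$
and define
$$\mathcal G=\{\bar\lambda/20\le g_l\le200\bar\lambda/\ell\text{ for all }l\in S\cup\{h\}\}\cap\{g_h<\alpha_0G\}.$$
None of these quantities depends on $\alpha$.

By Lemma 1 and $m+1\le n\le p^{1/4}$, the first event in $\mathcal G$ fails with probability $o(1/J)$. Given $S$, the variables $g_l$, $l\in S\cup\{h\}$, are exchangeable, and that event is symmetric in them. So $g_h/(g_h+G)$, restricted to that event, is non-negative with expectation at most $1/(m+1)$. Markov's inequality gives
$$\Pr(\mathcal G^c)\le2/(\alpha_0m)+o(1/J)\le C/\omega+o(1/J).\tag{7}$$

Define
$$\tilde\beta_h=\alpha G-g_h,\qquad\tilde\beta_l=B-(1+\alpha)g_l\quad(l\in S),\qquad\tilde\beta_j=\hat\theta_j\quad\text{otherwise}.$$
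By (6), $X(\beta-\tilde\beta)=Zg$, and so $y-X\tilde\beta=r^\circ$. On $\mathcal G$, both $\hat\theta$ and $\tilde\beta$ are positive on $S\cup\{h\}$. In particular, $\zeta_l^\top r^\circ=n\lambda$ on that set. Since (6) is a convex combination, $x_l^\top r^\circ=n\lambda$ there too. Thus $\tilde\beta$ satisfies the KKT condition for $(X,y)$, and on $\mathcal G$,
$$\hat\beta=\tilde\beta,\qquad r=r^\circ,\qquad\hat s=\|\hat\theta\|_0.$$

Write $V=(S,\alpha,(\theta_i)_{i\in H\setminus\{h\}},\varepsilon)$. Whether or not $\mathcal G$ holds, define
$$O(Z,V)=\big(\psi(\tilde\beta_i,r^\circ,\|\hat\theta\|_0)\big)_{i\in H}.$$
For any design $X'$, let
$$A_h(X')=\Big\{(o_i)_{i\in H}:\ |c_h(X')^\top o_h|<\min_{i\in H\setminus\{h\}}|c_i(X')^\top o_i|\Big\}.$$
Predictor $h$ is the only irrelevant member of $H$. Therefore
$$\Pr(\text{perfect ranking})\le\Pr\{O(Z,V)\in A_h(X)\}+\Pr(\mathcal G^c).\tag{8}$$

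**Step 2: the correction cannot use the tilt.** We show that
$$\Pr\{O(Z,V)\in A_h(X)\}\le\Pr\{O(Z,V)\in A_h(Z)\}+o(1/J).\tag{9}$$
The argument applies the symmetrization of Vapnik and Chervonenkis [20] to many copies of the construction placed in one design.

Let $N=\lceil J^2kD\ln^2p\rceil$, so that $Nm\le p^{1/(2+\delta)+o(1)}$. Independently of $Z$, draw copies $V_1,\dots,V_N$ of $V$. They are independent, except that $(S_1,\dots,S_N)$ is uniform among disjoint tuples. Let $\xi_1,\dots,\xi_N$ be independent uniform signs. Obtain $\tilde X$ from $Z$ by tilting $S_t$ with $\alpha_t$ for every $t$ with $\xi_t=1$.

The points $O_t=O(Z,V_t)$ are independent of the signs. The indicators $1\{O_t\in A_h(X')\}$, $t\le N$, are determined by the signs of $2kN$ linear forms in $(c_i(X'))_{i\in H}\in\mathbb R^{(k+1)D}$. They therefore take at most $(4kN+1)^{(k+1)D}$ joint values as $X'$ varies. The maximal inequality for sub-Gaussian variables gives
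$$\mathrm E\Big[\frac1N\sum_{t=1}^N\xi_t1\{O_t\in A_h(\tilde X)\}\Big]\le\sqrt{\frac{2(k+1)D\ln(4kN+1)}{N}}=o(1/J).$$
By symmetry in $t$,
$$\Pr\{O_1\in A_h(\tilde X)\mid\xi_1=1\}\le\Pr\{O_1\in A_h(\tilde X)\mid\xi_1=-1\}+o(1/J).\tag{10}$$

It remains to remove the other copies. Let $Z'$ be $Z$ with only the tilts for $t\ge2$ applied. Then $\tilde X=Z'$ if $\xi_1=-1$, and $\tilde X$ is $Z'$ tilted on $S_1$ if $\xi_1=1$. We make two replacements.

First, suppose that the reference fit for $(Z,V_1)$ vanishes on $S_2\cup\dots\cup S_N$. Passing from $Z$ to $Z'$ then changes neither the response nor the fitted values. The changed columns still satisfy their KKT inequalities, since they are convex combinations of columns of $Z$. Hence $O(Z',V_1)=O_1$. The fit has at most $n$ non-zero entries. Given $(Z,V_1)$, the union $S_2\cup\dots\cup S_N$ is a uniform subset of a set of at least $p/2$ indices. So
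$$\Pr\{O(Z',V_1)\ne O_1\}\le2nNm/p=o(1/J).$$

Second, condition on $V_1$, on all $\alpha_t$ and $\xi_t$, and on the columns in $H\cup S_1$. The remaining columns of $Z'$ are a random arrangement of standard normal columns and at most $Nm$ tilted ones. Each tilted column has law $\mathcal N_n(a\zeta_h,(1-a)^2I)$ for some $a\le c_1\ell$. If $\|\zeta_h\|_2^2\le2n$, its divergence from $\mathcal N_n(0,I)$ satisfies
$$1+\chi^2\le(1-4a^2)^{-n/2}\exp(a^2\|\zeta_h\|_2^2)\le e^{6na^2}\le p^{6c_1^2}.$$
By Lemma 2 and the choice of $c_1$, the total variation distance between $(Z',V_1)$ and $(Z,V_1)$ is at most
$$Nm\,p^{3c_1^2-1/2}+e^{-cn}=o(1/J).$$

The sign $\xi_1$ is independent of $(Z,Z',V_1)$. On both sides of (10), replace $O_1$ by $O(Z',V_1)$, and then replace $Z'$ by $Z$. This proves (9).

**Step 3: predictor $h$ looks relevant.** Consider the design $Z$ and the coefficient vector obtained from $\theta$ by setting $\theta_h=t$. Let $\mathcal E_h(t)$ be the event that, for these data and the noise $\varepsilon$, predictor $h$ has the strictly smallest absolute score in $H$.

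On $\mathcal G$, and for $t>g_h$, the KKT condition shows that the Lasso for these data is $\hat\theta$ with its $h$th coordinate replaced by $t-g_h$. Its residual and support size are unchanged. At $t=\alpha G$ that coordinate equals $\tilde\beta_h$. So, on $\mathcal G$,
$$\{O(Z,V)\in A_h(Z)\}=\mathcal E_h(\alpha G).$$

Condition on everything except $\alpha$. On $\mathcal G$, the variable $\alpha G$ has density $1/(t\ln2)$ on a subinterval of $I_\lambda$. By (5), this density is at most $CJ(\ln m)f(t)$. Hence
$$\Pr\{O(Z,V)\in A_h(Z),\ \mathcal G\mid h\}\le CJ\ln m\int\Pr\{\mathcal E_h(t)\}f(t)\,dt.$$

The integral is a probability in the model with design $Z$ in which *all* coefficients in $H$ are independent with density $f$. That model does not depend on $h$, and at most one index can have the strictly smallest absolute score. So the $k+1$ integrals sum to at most one. Averaging over $h$ gives
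$$\Pr\{O(Z,V)\in A_h(Z),\ \mathcal G\}\le\frac{CJ\ln m}{k+1}=o(1/J).\tag{11}$$

By (7), (8), (9) and (11), the score ranks perfectly with prior-averaged probability at most $C/\omega+o(1/J)$. The remainder is uniform over the $J$ scores. A union bound shows that some point in the support of the prior satisfies the theorem. $\square$

### Proof of Theorem 2

Let $T$ be the support of $\Delta$. By (F3), $|T|\le C_0s_0$. Since $\Delta_T=(\Sigma_{T,T})^{-1}(\Sigma\Delta)_T$, the first bound follows from A2) and Lemma 3.

Write $\Theta_j$ and $\tilde\Theta_j$ for the rows of $\Theta$ and $\tilde\Theta$, taken as column vectors. By Bernstein's inequality, with high probability every $\Theta_j$ is feasible and satisfies $\Theta_j^\top\hat\Sigma\Theta_j\le C$. For $d_j=\tilde\Theta_j-\Theta_j$, minimality and feasibility give
$$\|d_j\|_1\le2\sqrt{s_{\max}+1}\,\|d_j\|_2,\qquad d_j^\top\hat\Sigma d_j\le2C_1\ell\|d_j\|_1.$$
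Together with (F2), these imply
$$\|\tilde\Theta-\Theta\|_{1,\infty}\le C(s_{\max}+1)\ell,\qquad\max_j\tilde\Theta_j^\top\hat\Sigma\tilde\Theta_j\le C.\tag{12}$$

Now
$$\hat b^{(2)}-\beta=\tilde\Theta X^\top\varepsilon/n-(\tilde\Theta\hat\Sigma-I)\Delta.$$
Given $X$, the first term is Gaussian, and by (12) its sup-norm is at most $C\sigma\ell$ with high probability. The second term has sup-norm at most $C_1\ell\|\Delta\|_1\le C\sigma s_0\ell^2$. This proves the second bound. The third follows from Lemma 3, (12) and $\|X^\top r\|_\infty\le n\lambda$. $\square$

### Proof of Corollary 1

An estimator ranks perfectly if $\beta_{\min}$ exceeds twice its sup-norm error. The upper bound follows by using the estimator in Theorem 2 that corresponds to the smallest of $\rho$, $s_0\ell$ and $s_{\max}\ell$.

For the lower bound, note that $p\ge\{n(n+1)\}^{2+\delta/3}$. Theorem 1 with $J=1$ gives the claim when $\omega$ exceeds a large constant.

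Otherwise, take $\Sigma=I$ and $\beta=(\sigma\ell/2)e_j$ with $j$ uniform. Each resulting law has Kullback–Leibler divergence $(\ln p)/8$ from the law with $\beta=0$. A perfect ranking identifies $j$, so Fano's inequality bounds its probability by $1/8+o(1)$. Hence $\mu^*\ge\sigma\ell/2$. $\square$

### Proof of Theorem 3

Put $q=\lfloor\omega/(40\lambda')\rfloor$ and $\mu=\sigma\ell\omega/10$. Then $q\lambda\lambda'=\{2+o(1)\}\mu$ and $\lambda=o(\mu)$. Let $S=\{3,\dots,3q+2\}$. Let $\gamma\in\mathbb R^S$ have $2q$ entries equal to $2\lambda'$ and $q$ entries equal to $-4\lambda'$. Thus
$$\mathbf 1^\top\gamma=0,\qquad\mathbf 1^\top\operatorname{sgn}(\gamma)=q,\qquad\|\gamma\|_1\le\omega/5,\qquad\|\gamma\|_2\to0.$$

Let $\zeta,x_2,\dots,x_p$ be independent standard normal vectors, and put
$$x_1=X_S\gamma+\tau\zeta,\qquad\tau^2=1-\|\gamma\|_2^2.$$
Set $\beta_j=\mu$ on $S\cup\{2\}$ and $\beta_j=0$ elsewhere.

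Conditions A1) and A3) hold because $\Sigma$ has unit diagonal, has eigenvalues within $\|\gamma\|_2$ of one, and differs from $I$ only on a block of size $3q+1\le\min(s_0,s_{\max})$. If $1\notin T$, then $\Sigma_{T,T}=I$. If $1\in T$, then, extending $\gamma$ by zeros,
$$(\Sigma_{T,T})^{-1}=I-e_1e_1^\top+\frac{(e_1-\gamma_T)(e_1-\gamma_T)^\top}{1-\|\gamma_T\|_2^2}.$$
Its absolute row sums are at most $3+2\omega/5\le\rho$, so A2) holds.

Apply Lemma 4 to the Lasso restricted to $S\cup\{2\}$. With high probability its coefficients are positive, and
$$|x_1^\top r|=|n\lambda\mathbf 1^\top\gamma+\tau\zeta^\top r|\le n\lambda/2.$$
The other irrelevant columns satisfy the same bound. So the restricted fit is the full Lasso, and $\operatorname{sgn}(\hat\beta)=\operatorname{sgn}(\beta)$.

Apply Lemma 4 again, now to the regression of $x_1$ on $X_S$. With high probability $\hat\gamma_1$ is supported on $S$, and
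$$\mathbf 1^\top(\gamma-\hat\gamma_1)=\{1+o_{\Pr}(1)\}q\lambda'.$$
Since $q\lambda'^2\to0$, both $\hat\tau_1^2$ and $(\hat\Theta\hat\Sigma\hat\Theta^\top)_{11}$ tend to one in probability. Therefore
$$\hat b_1=\hat\tau_1^{-2}\{\lambda\mathbf 1^\top(\gamma-\hat\gamma_1)+\tau\zeta^\top r/n\}=\{2+o_{\Pr}(1)\}\mu.$$

Finally, $x_2$ is independent of the other columns, so $\|X_{-2}^\top x_2\|_\infty/n\le2\ell<\lambda'$ with high probability. Then $\hat\gamma_2=0$, which gives $(\hat\Theta\hat\Sigma\hat\Theta^\top)_{22}=1+o_{\Pr}(1)$ and $\hat b_2=\mu+O_{\Pr}(\lambda)$. Hence $|z_1|/|z_2|\to2$ in probability, although predictor 1 is irrelevant and predictor 2 is relevant. $\square$

## References

[1] P. C. Bellec, The noise barrier and the large signal bias of the Lasso and other convex estimators, arXiv:1804.01230.

[2] P. C. Bellec, C.-H. Zhang, Second-order Stein: SURE for SURE and other applications in high-dimensional inference, Ann. Statist. 49 (2021).

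[3] P. C. Bellec, C.-H. Zhang, De-biasing the Lasso with degrees-of-freedom adjustment, Bernoulli 28 (2022).

[4] P. J. Bickel, Y. Ritov, A. B. Tsybakov, Simultaneous analysis of Lasso and Dantzig selector, Ann. Statist. 37 (2009).

[5] T. T. Cai, Z. Guo, Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity, Ann. Statist. 45 (2017).

[6] T. T. Cai, W. Liu, X. Luo, A constrained $\ell_1$ minimization approach to sparse precision matrix estimation, J. Amer. Statist. Assoc. 106 (2011).

[7] Z. Chen, J. Li, K. Tian, Y. Zhu, Separating oblivious and adaptive models of variable selection, arXiv:2602.16568.

[8] A. Javanmard, A. Montanari, Confidence intervals and hypothesis testing for high-dimensional regression, J. Mach. Learn. Res. 15 (2014).

[9] A. Javanmard, A. Montanari, Debiasing the Lasso: optimal sample size for Gaussian designs, Ann. Statist. 46 (2018). Numbering as in arXiv:1508.02757.

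[10] X. J. Jeng, X. Chen, Predictor ranking and false discovery proportion control in high-dimensional regression, J. Multivariate Anal. 171 (2019); arXiv:1804.03274.

[11] Z. T. Ke, J. S. Liu, Y. Ma, Power of knockoff: the impact of ranking algorithm, augmented design, and symmetric statistic, arXiv:2010.08132.

[12] J. Kelner, F. Koehler, R. Meka, D. Rohatgi, On the power of preconditioning in sparse linear regression, arXiv:2106.09207.

[13] R. Pathak, C. Ma, On the design-dependent suboptimality of the Lasso, arXiv:2402.00382.

[14] Z. Ren, T. Sun, C.-H. Zhang, H. H. Zhou, Asymptotic normality and optimalities in estimation of large Gaussian graphical models, Ann. Statist. 43 (2015).

[15] G. Raskutti, M. J. Wainwright, B. Yu, Restricted eigenvalue properties for correlated Gaussian designs, J. Mach. Learn. Res. 11 (2010).

[16] W. Su, M. Bogdan, E. Candès, False discoveries occur early on the Lasso path, Ann. Statist. 45 (2017).

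[17] R. J. Tibshirani, The lasso problem and uniqueness, Electron. J. Stat. 7 (2013).

[18] R. J. Tibshirani, J. Taylor, Degrees of freedom in lasso problems, Ann. Statist. 40 (2012).

[19] S. van de Geer, P. Bühlmann, Y. Ritov, R. Dezeure, On asymptotically optimal confidence regions and tests for high-dimensional models, Ann. Statist. 42 (2014).

[20] V. N. Vapnik, A. Ya. Chervonenkis, On the uniform convergence of relative frequencies of events to their probabilities, Theory Probab. Appl. 16 (1971).

[21] M. J. Wainwright, Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting, IEEE Trans. Inform. Theory 55 (2009).

[22] M. J. Wainwright, Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso), IEEE Trans. Inform. Theory 55 (2009).

[23] P. Wojtaszczyk, Stability and instance optimality for Gaussian measurements in compressed sensing, Found. Comput. Math. 10 (2010).

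[24] C.-H. Zhang, S. S. Zhang, Confidence intervals for low dimensional parameters in high dimensional linear models, J. R. Stat. Soc. Ser. B 76 (2014).

[25] T. Zhang, Multi-stage convex relaxation for feature selection, Bernoulli 19 (2013).
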